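\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\head}[1]{\smallskip\noindent{\bf #1}}

\begin{document}

\title{Hill Climbing for Tag Maximization Can Take $2^{\Omega(\sqrt m)}$ Steps\\ with Twenty Tags and a Polynomial-Size Training Set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Tag Maximization problem of Das, Das and Hristidis, one Naive Bayes classifier per tag is learned from a table of existing products, and a designer seeks the Boolean attribute vector with the largest expected number of tags. For a fixed number of tags the problem has a polynomial time approximation scheme, and in their experiments single-flip hill climbing is faster still. We show that hill climbing has no polynomial bound even in this setting. For every large $m$ there is a training set with $m$ attributes, 20 tags and $m^{O(1)}$ products on which, from all but a $2^{-\Omega(\sqrt m)}$ fraction of the starting points, every sequence of non-worsening flips needs $2^{\Omega(\sqrt m)}$ steps to reach a local optimum. Scores are compared exactly, and probabilities are observed proportions, with or without add-one smoothing. The bound is unconditional and covers every pivoting rule, as well as random restarts. The standard examples of long ascents rely on exponentially large weights. Ours depends on a constant number of linear forms and uses only counts of $O(\log m)$ bits. One step of the proof is a pigeonhole argument, so we show that the training set exists but do not construct it efficiently.
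\end{abstract}

\section{Introduction}

\head{Motivation:}
Das, Das and Hristidis~\cite{DDH} proposed designing new products from collaborative tagging data. They learn a Naive Bayes classifier for each of $z$ desirable tags from $n$ existing products, and search for the setting of $m$ attributes that maximizes the sum of the $z$ predicted probabilities. They give an approximation algorithm, PA, which is a polynomial time approximation scheme when $z$ is constant. For large instances they recommend a hill-climbing heuristic, HC. It starts at a random product and flips one attribute at a time until no flip helps. In their largest comparison, HC is about $10^4$ times faster than PA.

They remark that HC has no running time guarantee, since an attribute may be flipped many times, but they give no slow instance. We ask whether such a guarantee can be added in the most favorable case, where the number of tags is fixed and the training set is small.

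\head{Ascent Length Problem:}
There is good reason to expect a positive answer. The score depends on a product only through $z$ linear forms, the log-odds of the tags. Their coefficients are logarithms of fractions with $O(\log n)$ bits. If the coefficients were integers of polynomial magnitude, the forms would take polynomially many joint values, and every strictly improving path would be short. The same holds after rounding them to any inverse-polynomial precision (Theorem~\ref{thm:upper}).

Nevertheless, the answer is negative. With twenty tags and polynomially many training products, reaching a local optimum can take $2^{\Omega(\sqrt m)}$ steps from almost every start, however the flips are chosen.

\head{Novelty, Technical Challenges and Approaches:}
Long ascents are usually built from a binary counter whose bits have geometrically growing weights (see Section~\ref{sec:related}). Here no such weights can be written down. They can be simulated, because the ratio of two long products of small fractions can be exponentially close to 1. This raises three difficulties.

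First, a simulated weight is applied one fraction at a time, and the partial products fluctuate wildly. We keep two counters. The score reads one of them while the other is rewritten, and the fluctuations cancel exactly between pairs of tags. Second, the rewriting must proceed in a forced order. We enforce the order with a walker on a graph, whose rules are expressed by a quadratic of rank seven with small coefficients. Third, the start is random, and most attribute settings describe no state of the counters. Four further tags bring almost every ascent to the initial state before the counters are released. Throughout, all classifiers must come from one table of integer counts, which limits the exact identities that are available.

\head{Summary of Contributions:}
\begin{itemize}
\item We prove an unconditional $2^{\Omega(\sqrt m)}$ lower bound on the length of all single-flip ascents from almost all starts, with 20 tags, $m^{O(1)}$ training products and exact score comparisons (Theorem~\ref{thm:main}).
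\item We delimit the result with three simple upper bounds. For fixed $z$, strict ascents are short if there is one tag, if the classifiers are rounded, or if small gains are refused (Theorem~\ref{thm:upper}).
\end{itemize}

\section{Problem Framework}

A \emph{training set} is a table of $n$ products, each with $m$ Boolean attributes and $z$ Boolean tags. All tags are desirable. For a tag $T$, let $T'$ denote its absence. As in~\cite{DDH}, the \emph{score} of a new product $o\in\{0,1\}^m$ is
\begin{equation}\label{eq:score}
\mathbb E(o)=\sum_T\frac1{1+R_T(o)},\qquad
R_T(o)=\frac{\Pr(T')}{\Pr(T)}\prod_{i=1}^m\frac{\Pr(o_i\mid T')}{\Pr(o_i\mid T)}.
\end{equation}
The probabilities are proportions in the training set. We consider training sets in which all of them are positive. Smoothing is treated at the end of Section~\ref{sec:terms}.

A \emph{flip} changes one attribute. It is \emph{improving} if it raises the score and \emph{worsening} if it lowers it. A product with no improving flip is a \emph{local optimum}. An \emph{ascent} is a sequence of flips none of which is worsening, and it is \emph{strict} if all of them are improving. HC follows an ascent from a uniformly random product, whether it takes the best flip or any improving flip.

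\begin{example}
Suppose that setting an attribute to 1 multiplies $R_T$ by one of $2,3,5,7$ or their inverses. Every flip then changes $R_T$ by a factor of at least 2. Yet thirteen flips can change it by the factor $5^4\cdot7/(2\cdot3^7)=4375/4374$. Our construction uses coincidences of this kind at many scales. $\Box$
\end{example}

\noindent{\bf ASCENT LENGTH PROBLEM}: \emph{For a fixed number of tags, is there always an ascent of length polynomial in $m$ and $n$ from a typical product to a local optimum?}

\section{Complexity Analysis}

\begin{theorem}\label{thm:main}
There are constants $c_0,c_1>0$ such that, for every sufficiently large $m$, some training set with $m$ attributes, 20 tags and at most $m^{c_1}$ products has the following property. For all but a $2^{-c_0\sqrt m}$ fraction of the products $o\in\{0,1\}^m$, every ascent from $o$ to a local optimum has at least $2^{c_0\sqrt m}$ steps.
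\end{theorem}

By a union bound, even $2^{c_0\sqrt m/2}$ random restarts are unlikely to include one short run. The theorem concerns algorithms that follow ascents. It does not say that a local optimum is hard to find by other means. The following elementary bounds show what any such example must depend on.

\begin{theorem}\label{thm:upper}
\begin{enumerate}
\item If $z=1$, every strict ascent has at most $m$ steps.
\item Fix $z$ and let $0<\gamma\le1$. Round the factor by which each attribute multiplies each $R_T$ to the nearest integer power of $1+\gamma$. Then every strict ascent for the rounded score has $O((m\log n/\gamma)^z)$ steps.
\item An ascent in which every step gains at least $\epsilon$ has at most $z/\epsilon$ steps.
\end{enumerate}
\end{theorem}

\noindent\emph{Proof}: With one tag, the better value of an attribute does not depend on the other attributes, so no attribute is flipped twice. For Part~2, each factor lies in $[n^{-2},n^2]$. Each rounded $R_T$ therefore takes $O(m\log n/\gamma)$ values, and a strict ascent never repeats the vector $(R_T)_T$. Part~3 holds because scores lie in $[0,z]$. $\Box$

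\smallskip
Section~\ref{sec:data} develops the tools for Theorem~\ref{thm:main}, and Section~\ref{sec:tiers} proves it.

\section{Designing the Training Set}\label{sec:data}

\subsection{Tags as Terms}\label{sec:terms}

Let $B\ge m$ be a multiple of 10 and let $Q\ge B^2$ be an integer. Put $N=BQ$ and $n=2N$. Attribute $i$ equals 1 on its own \emph{block} of $B$ training products and equals 0 on all others. The $m$ blocks are disjoint.

A tag is specified by integers $b,a_1,\dots,a_m\in[1,B-1]$. It is absent from exactly $2Qb$ products, of which $a_i$ lie in block $i$. The products outside the blocks can make up the total, because $mB\le2Qb\le n-mB$. Different tags are specified independently. By~\eqref{eq:score}, $R_T$ is the function
\begin{equation}\label{eq:term}
Z(o)=\frac b{B-b}\prod_i f_i(o_i),\qquad
f_i(1)=\frac{a_i}{B-a_i}\cdot\frac{B-b}b,\qquad
f_i(0)=\frac{1-\frac{a_i}{2Qb}}{1-\frac{B-a_i}{2Q(B-b)}}.
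\end{equation}
We call such a function a \emph{term}. Note that $f_i(0)=1+O(1/B)$, and that $f_i\equiv1$ if $a_i=b$.

Write $h(Z)=Z/(1+Z)$. The tag contributes $1-h(Z)$ to the score, and the complementary tag would contribute $h(Z)$. Hence, for any 20 terms and any signs, there is a training set whose score is a constant minus the \emph{loss} $\sum\pm h(Z)$. We work with the loss from now on.

A term is \emph{balanced} if $b=B/2$. It then equals $\prod_i\tau_{a_i}(o_i)$, where
\[
\tau_a(1)=\frac a{B-a},\qquad \tau_a(0)=\frac{N-a}{N-B+a}.
\]
Since $\tau_{B-a}=1/\tau_a$, the reciprocal of such a factor is also available. Setting the attribute to 1 multiplies the term by
\[
\theta_a=\frac{\tau_a(1)}{\tau_a(0)}=\frac{a\,(N-B+a)}{(B-a)(N-a)}.
\]

\begin{lemma}\label{lem:term}
Let $H\ge2$, and suppose $\eta=mH^2/B$ is sufficiently small. For any $c,r_1,\dots,r_m\in[1/H,H]$ there is a term
\[
Z(o)=(1+O(\eta))\,c\prod_i r_i^{o_i}.
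\]
It is exactly independent of every attribute with $r_i=1$. If $c=1$, the term is balanced and $f_i$ is determined by $r_i$ alone.
\end{lemma}

\noindent\emph{Proof}: Let $b$ and $a_i$ be the integers nearest to $Bc/(1+c)$ and $Bcr_i/(1+cr_i)$, using one fixed rounding rule. Then $b/(B-b)$ and $a_i/(B-a_i)$ equal $c$ and $cr_i$ up to relative error $O(H^2/B)$. Substitute in~\eqref{eq:term}. If $r_i=1$ then $a_i=b$, and if $c=1$ then $b=B/2$. $\Box$

\head{Smoothing:}
Suppose that a fixed positive integer $\alpha$ is added to each cell of each attribute--tag table. Use $n-4\alpha$ products, blocks of size $B-2\alpha$, and the counts $2Qb-2\alpha$ and $a_i-\alpha$. The smoothed conditional probabilities are then exactly those above. The prior odds of a balanced term remain 1, and other prior odds change by a factor $1+O(1/Q)$. The proof uses exact identities only between balanced terms, together with exact independence from attributes. Both are preserved, so Theorem~\ref{thm:main} also holds with this smoothing.

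\subsection{Simulating Geometric Weights}

\begin{lemma}\label{lem:scales}
Let $k$ be large, $K=2k$ and $B\ge k^3$. There are an integer $Q\in[B^2,B^2+B)$ and $K$-element sets of integers $I_i,J_i\subseteq[0.8B,0.9B]$, for $1\le i\le k$, such that the numbers
\[
\Delta_i=\sum_{a\in I_i}\ln\theta_a-\sum_{a\in J_i}\ln\theta_a
\]
satisfy $\Delta_1\ge\frac12n^{-4K}$, $\Delta_k\le\frac1{10}$, and $\Delta_{i-1}\le\Delta_i/3$ for $2\le i\le k$.
\end{lemma}

\noindent\emph{Proof}: By the prime number theorem, $[0.8B,0.9B]$ contains a set $\mathcal P$ of $4k$ primes. We choose $Q$ so that no $a\in\mathcal P$ divides $N-a'$ or $N-B+a'$ for any $a'\in\mathcal P$. Since $B$ is invertible modulo $a$ and $a>B/2$, each of these $32k^2$ conditions excludes at most two of the $B$ candidates for $Q$. So a valid choice exists. As $0<B-a'<a$, the prime $a$ occurs in $\theta_a$ with exponent 1 and in no other $\theta_{a'}$. Distinct subsets of $\mathcal P$ therefore give distinct sums of $\ln\theta_a$.

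Each $\theta_a$ lies in $[4,10]$. The $\binom{4k}{2k}\ge4^k$ sums over $K$-element subsets thus lie in an interval of length less than $K$. Some subinterval of length $1/10$ contains a set $S_k$ of at least $4^k/(10K)\ge3^k$ of them. Given $S_i$, cut the interval it spans into three equal parts, and let $S_{i-1}$ consist of its points in the most populated part. Then $|S_i|\ge3^i$ for all $i\ge1$.

Let $I_i$ and $J_i$ give the largest and smallest elements of $S_i$. Then $\Delta_i>0$ is the diameter of $S_i$, which gives the two upper bounds. Finally, $e^{\Delta_1}$ is a fraction greater than 1 with denominator at most $(BN)^{2K}\le n^{4K}$. This gives the lower bound. $\Box$

\section{The Three-Tier Construction}\label{sec:tiers}

Let $k$ be the largest integer for which $m_0=8k^2+2k+7$ satisfies $31m_0\le m$. Thus $k=\Theta(\sqrt m)$. Put $K=2k$. The attributes are as follows.

\begin{center}
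\begin{tabular}{|l|c|c|}\hline
Kind&Number&Number equal to 1\\ \hline
working attributes&$8k^2+5$&$w$\\ \hline
keys&$k$&$j$\\ \hline
mirrors&$k$&$j'$\\ \hline
references $\rho_0,\rho_1$&2&\\ \hline
ballast attributes&$m-m_0\ge30m_0$&$g$\\ \hline
\end{tabular}
\end{center}

Mirrors and references are called \emph{pins}. The \emph{correct} value of $\rho_1$ is 1, and that of every other pin is 0. Let $d$ be the number of incorrect pins.

The loss has three tiers, with 8, 8 and 4 terms. Their terms carry the factors $2^{-3g}$, $2^{-2g}$ and $2^{-g}$ respectively, which separates their magnitudes. Section~\ref{sec:walker} fixes a number $\delta\le m^{-4}$ with $1/\delta=m^{O(1)}$. We then take $H=2/\delta$, choose $B=m^{O(1)}$ so that $\eta\le\delta^4$, and take $Q$ from Lemma~\ref{lem:scales}. Hence $n=m^{O(1)}$.

All asymptotics are for $m\to\infty$, and all estimates assume $g\ge9m_0$. In this range every term below is $2^{-\Omega(m)}$, so $h(Z)=(1+2^{-\Omega(m)})Z$.

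\subsection{Tier-1: The Walker}\label{sec:walker}

\head{The graph:}
There are two \emph{tapes}, numbered $s=0,1$. Tape $s$ has vertices $v^s_0,\dots,v^s_k$, of which $v^s_0$ is its \emph{root}. For $1\le i\le k$, \emph{cell} $i$ consists of two internally disjoint paths from $v^s_{i-1}$ to $v^s_i$: an \emph{upper} path $u_0,\dots,u_K$ and a \emph{lower} path $u'_0,\dots,u'_K$. Initially the upper path is directed away from the root and the lower path towards it, so the cell is a directed cycle. A \emph{bridge}, initially directed from $v^0_0$ to $v^1_0$, joins the tapes. The graph is bipartite. Let $V$ be its number of vertices.

Each of the $8k^2+1$ edges $e$ has a working attribute $o_e$, where $o_e=1$ means that $e$ is reversed. The attribute of the bridge is called $\mu$. The other four working attributes $q_1,\dots,q_4$ encode a \emph{layer} $q\in\{0,\dots,4\}$ by the pattern $1^q0^{4-q}$.

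A \emph{head} starts at $v^0_0$ in layer 0, with all working attributes 0. A \emph{legal move} either changes the layer by one, or traverses an edge that points away from the head and reverses that edge. Each legal move is one flip. The head is always on tape $\mu$. A tape \emph{holds} the number $\sum_i y_i2^{i-1}$ if, for each $i$, all edge attributes of cell $i$ equal $y_i$.

\head{The run:}
A \emph{state} is a pair (vertex, layer). For each cell of tape 0 we list three directed routes of states.
\begin{itemize}
\item \emph{Carry}: $(u'_0,0)\to(u'_1,0)\to\dots\to(u'_K,0)$.
\item \emph{Return}: $(u_K,4)\to(u_{K-1},4)\to\dots\to(u_0,4)$.
\item \emph{Set}: $(u_0,0)\to(u_1,0)\to(u_2,0)\to(u_2,1)\to(u_2,2)$, then in layer 2 along $u_3,\dots,u_K=u'_K,\dots,u'_2$, and then $(u'_2,2)\to(u'_2,3)\to(u'_2,4)\to(u'_1,4)\to(u'_0,4)$.
\end{itemize}
Tape 1 has the same routes with layer $q$ replaced by $4-q$. We add the \emph{outward} arc $(v^0_0,4)\to(v^1_0,4)$ and the \emph{homeward} arc $(v^1_0,0)\to(v^0_0,0)$. The states on these routes are called \emph{listed}.

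The \emph{run} is the sequence of legal moves that follows the arcs. Two arcs leave a state only where the carry and set routes of a cell begin. When the head arrives there, the cell is all 0 or all 1, so exactly one of the two arcs is legal.

Starting from a root, the head takes the carry routes of the initial cells that are all 1, which clears their lower paths. It takes the set route of the first cell that is all 0, which makes that cell all 1. It then takes the return routes, which clear the upper paths. This adds one to the tape. The contents of the tapes therefore evolve as
\[
(y,y)\ \longrightarrow\ (y+1,y)\ \longrightarrow\ (y+1,y+1),
\]
with the outward arc taken after the first increment and the homeward arc after the second. The run ends at $(v^0_k,0)$, after both tapes have reached $2^k-1$. It has more than $2^k$ moves.

\begin{example}
Suppose both tapes hold 3 and the head is at $(v^0_0,0)$.
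\begin{enumerate}
\item It follows the lower paths of cells 1 and 2 in layer 0.
\item It goes once around cell 3, rising to layer 4.
\item It comes back along the upper paths of cells 2 and 1.
\end{enumerate}
Tape 0 now holds 4, and the head crosses the bridge to increment tape 1. $\Box$
\end{example}

\head{The cost of a state:}
Call two states adjacent if they have the same layer and adjacent vertices, or the same vertex and consecutive layers. We claim that \emph{adjacent listed states are always joined by an arc}. Consider tape 0. In layer 0 the listed vertices are the lower paths with the pendant paths $u_0u_1u_2$ attached. In layer 4 they are the upper paths with the pendant paths $u'_0u'_1u'_2$ attached. In layer 2 they form one path per cell, and no edge joins two of these paths. The only listed states in odd layers are $(u_2,1)$ and $(u'_2,3)$. Tape 1 is symmetric, and the roots are listed only in layers 0 and 4. This proves the claim.

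Without the outward arc, the arcs form an acyclic graph. Indeed, on tape 0 the layer never falls, and no single layer contains a directed cycle. Tape 1 is symmetric, and only the homeward arc then joins the tapes. So we can give the listed states costs $\pi(v,q)\in\{1,\dots,5V\}$ that strictly decrease along every arc except the outward one. Unlisted states get cost $5V+1$.

\begin{lemma}\label{lem:walker}
There is an integer-valued function $P$ of the working attributes with the following properties.
\begin{enumerate}
\item At each setting of the run, the next move lowers $P$ and every other flip raises $P$, except possibly for moves along the outward arc or its reverse.
\item On all settings, $P=t_1^2+\dots+t_7^2+\ell+o(1)$, where $t_1,\dots,t_7,\ell$ are affine functions bounded in absolute value by $m^{O(1)}$.
\end{enumerate}
\end{lemma}

\noindent\emph{Proof of Part 1}: Identify the vertices with $1,\dots,V$ and put $D=8V^4$. On the two sides of the bipartition, define respectively
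\[
p(v)=(v^2,\,4V^2v,\,0),\qquad p(v)=(D-v^2,\,0,\,4V^2v).
\]
We claim that for adjacent vertices $a,b$ and any vertex $v\ne a$,
\begin{equation}\label{eq:acute}
\langle p(v)-p(a),\,p(b)-p(a)\rangle\ge1.
\end{equation}
By symmetry assume that $a$ is on the first side. If $v$ is also on that side, the inner product is $D(v-a)^2-(v^2-a^2)(a^2+b^2)\ge6V^4$. Otherwise it is $(D-v^2-a^2)(D-b^2-a^2)+2D(a^2+vb)$, a positive integer.

For a function $f$ on the vertices, define the affine function
\[
\widehat f=f(v^0_0)+\sum_e o_e\bigl(f(e^+)-f(e^-)\bigr),
\]
where $e$ initially points from $e^-$ to $e^+$. Flipping an edge that currently points from $a$ to $b$ adds $f(b)-f(a)$ to $\widehat f$. In particular, $\widehat f=f(v)$ after any legal moves that bring the head to $v$. Put $\pi_q=\pi(\cdot,q)$ and
\[
\Psi=\|\widehat p\|^2-\widehat{\|p\|^2},\qquad
P=6V\Psi+6V\sum_{i=1}^3q_{i+1}(1-q_i)+\widehat\pi_0+\sum_{i=1}^4q_i(\widehat\pi_i-\widehat\pi_{i-1}).
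\]
After legal moves ending in state $(v,q)$, we have $\Psi=0$ and $P=\pi(v,q)$.

Consider an illegal flip from such a setting. If it flips an edge pointing from $a\ne v$ to $b$, then $\Psi$ becomes $2\langle p(v)-p(a),p(b)-p(a)\rangle$, which is at least 2 by~\eqref{eq:acute}. If it flips some $q_i$, it creates the pattern $01$ and incurs the penalty $6V$. In both cases the part of $P$ involving $\pi$ changes by at most $5V$, so $P$ rises.

A legal move to an unlisted state raises $P$. Any other legal move follows an arc, either backwards or forwards. Apart from the outward arc, going backwards raises $P$ and going forwards lowers it. The only legal forward move is the next move of the run.

\smallskip\noindent\emph{Proof of Part 2}: We can write $P$ as $6V\|\widehat p\|^2+\sum_{i=1}^4q_i\lambda_i$ plus an affine function, where the $\lambda_i$ are affine. All these affine functions are bounded by $m^{O(1)}$. The first summand is a sum of three squares. Since $q_i^2=q_i$,
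\[
q_i\lambda_i=\frac{(Wq_i+\lambda_i)^2}{2W}-\frac{Wq_i}2-\frac{\lambda_i^2}{2W}.
\]
For a sufficiently large $W=m^{O(1)}$, the last summand is $o(1)$. $\Box$

\head{The eight terms:}
Let $\beta=m^{O(1)}$, with $\beta\ge m$, bound $|t_i|$ and $|\ell|$, and put $\delta=\beta^{-4}$. Taylor expansion gives
\[
\sum_{i=1}^7e^{\delta t_i}+\frac1\delta\exp\Bigl(-\delta^2\sum_{i=1}^7t_i+\frac{\delta^3\ell}2\Bigr)
=7+\frac1\delta+\frac{\delta^2}2\Bigl(\sum_{i=1}^7t_i^2+\ell\Bigr)+O(\delta^3\beta^3).
\]
Multiply each of the eight summands by $2^{-3g}$ and realize it by Lemma~\ref{lem:term}, with a positive sign. The relative error $O(\eta)$ adds only $O(\delta^3)$ to the sum above. Thus the Tier-1 loss is
\begin{equation}\label{eq:tier1}
2^{-3g}\Bigl(7+\frac1\delta+\frac{\delta^2}2\bigl(P+o(1)\bigr)\Bigr).
\end{equation}
At fixed $g$, it rises when $P$ rises and falls when $P$ falls. Its size is at most $2^{-3g}m^{O(1)}$.

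\subsection{Tier-2: The Counters}

Tier-1 cannot drive the run alone, because $\pi$ must rise somewhere in each round. Tier-2 pays for the outward arc.

Write $\tau=\tau_{0.8B}$ and $\theta=\theta_{0.8B}\ge4$. Let $\Lambda=(1+o(1))2^{-2g}$ be the balanced term that Lemma~\ref{lem:term} gives for $r_i=1/4$ on the ballast. For each tape $s$, define balanced terms $X_s$ and $Y_s$ by multiplying $\Lambda$ by the following factors, one for each edge of the tape.

\begin{center}
\begin{tabular}{|c|c|c|}\hline
&upper edges of cell $i$&lower edges of cell $i$\\ \hline
$X_s$&$1/\tau_a$, one for each $a\in I_i$&$\tau_a$, one for each $a\in J_i$\\ \hline
$Y_s$&$\tau$&$1/\tau$\\ \hline
\end{tabular}
\end{center}

Put $\sigma_0=\tau(\mu)/\tau(\rho_0)$ and $\sigma_1=\tau(\rho_1)/\tau(\mu)$. The Tier-2 loss is
\[
\sum_{s=0,1}\bigl[h(\sigma_sX_s)-h(X_s)+h(\sigma_sY_s)-h(Y_s)\bigr].
\]
Its eight terms are balanced, and each is at most $2^{-2g}10^{m_0}$.

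When the references are correct, $\sigma_\mu=1$ and $\sigma_{1-\mu}=\theta$. The terms of the head's tape then cancel exactly, and the Tier-2 loss is
\begin{equation}\label{eq:tier2}
\varphi(X_{1-\mu})+\varphi(Y_{1-\mu}),\qquad \varphi(Z)=h(\theta Z)-h(Z).
\end{equation}
In the relevant range, $\varphi(0)=0$ and $\varphi'=(1+o(1))(\theta-1)$.

If tape $s$ holds $y=\sum_iy_i2^{i-1}$, then
\begin{equation}\label{eq:rest}
Y_s=\Lambda,\qquad X_s=\zeta\Lambda\exp\Bigl(-\sum_iy_i\Delta_i\Bigr),
\end{equation}
where the constant $\zeta=1+o(1)$ is the same for both tapes. Since $\sum_i\Delta_i\le0.15$, we have $0.8\Lambda\le X_s\le1.1\Lambda$. Adding one to $y$ lowers $\ln X_s$ by $\Delta_i-\sum_{i'<i}\Delta_{i'}$ for some $i$. By Lemma~\ref{lem:scales}, this is at least $\Delta_1/2\ge2^{-O(k\log k)}$.

\begin{lemma}\label{lem:run}
Suppose that $g\ge9m_0$, the pins are correct, and the working attributes form a setting of the run. Then the next move of the run lowers the sum of the Tier-1 and Tier-2 losses, and every other flip of a working attribute raises it.
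\end{lemma}

\noindent\emph{Proof}: Any change of at least $2^{-2g-O(k\log k)}$ in Tier-2 outweighs the whole Tier-1 loss, because $g\ge9m_0>k^2$. Tape $1-\mu$ holds a number, so $X_{1-\mu}+Y_{1-\mu}\le2.1\Lambda$. There are four cases.

\emph{The flip changes some $q_i$ or an edge of tape $\mu$.} By~\eqref{eq:tier2}, Tier-2 is exactly unchanged. The claim follows from Lemma~\ref{lem:walker} and~\eqref{eq:tier1}.

\emph{The flip changes an edge of tape $1-\mu$.} The two factors of this edge move in opposite directions, so one of $X_{1-\mu},Y_{1-\mu}$ is multiplied by at least 4. Their sum becomes at least $3.2\Lambda$, and Tier-2 rises by $\Omega(\Lambda)$.

\emph{The flip changes $\mu$, and the head is not at a root.} Each legal move away from the root multiplies $Y_\mu$ by $\theta$, and each move towards it divides $Y_\mu$ by $\theta$. So the current tape has $Y_\mu\ge4\Lambda$. The flip makes~\eqref{eq:tier2} read this tape, and Tier-2 rises by $\Omega(\Lambda)$.

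\emph{The flip changes $\mu$, and the head is at a root.} The layer is then 0 or 4. In layer 0 the tapes hold the same number, so Tier-2 is exactly unchanged by~\eqref{eq:rest}. The flip is the homeward arc or its reverse, and Lemma~\ref{lem:walker} applies. In layer 4 the tapes hold $y+1$ and $y$. The outward arc makes~\eqref{eq:tier2} read $y+1$ instead of $y$, which lowers Tier-2 by at least $2^{-2g-O(k\log k)}$. The reverse move raises Tier-2 by the same amount. $\Box$

\subsection{Tier-3: Reaching the Initial Setting}

The last tier lets the number of keys fall below two only when the pins are correct and all working attributes are 0. Put $\xi=\frac1{32}(1+\frac1{2m})$. Lemma~\ref{lem:term} gives four terms that equal the following, up to factors $1+O(\eta)$:
\begin{align*}
Z_1&\approx2^{-g}\,(1+1/m)^w\,2^{-j}\,4^{-j'},& Z_3&\approx2^{-g}\,\xi\,2^j,\\
Z_2&\approx2^{-g}\,(1+1/m)^w\,4^{-j}\,2^{-j'},& Z_4&\approx2^{-g}\,m^{4d-2}\,2^{-j}.
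\end{align*}
For $Z_4$, take $c=m^2$, the ratio $m^{-4}$ for $\rho_1$, and the ratio $m^4$ for the other pins. The Tier-3 loss is
\[
h(Z_1)-h(Z_2)+h(Z_3)+h(Z_4).
\]
We need three exact facts. The terms $Z_3$ and $Z_4$ are independent of the working attributes. The term $Z_3$ is independent of the pins. Finally, $Z_1=Z_2$ when $j=j'=0$, because these two terms are balanced and differ only by exchanging the factors of the keys with those of the mirrors.

\begin{lemma}\label{lem:control}
Suppose $g\ge10m_0$. The following hold for the full score.
\begin{enumerate}
\item Setting a ballast attribute to 0 is worsening.
\item Correcting a pin is improving, and making a pin incorrect is worsening.
\item If $d=0$ and $j\ge1$, setting a working attribute to 0 is improving, and setting one to 1 is worsening.
\item If $d=w=0$, setting a key to 0 is improving, and setting one to 1 is worsening.
\item If $j=2$ and $(d,w)\ne(0,0)$, setting a key to 0 is worsening.
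\item If $d=j=0$, setting a key to 1 is worsening, and Tier-3 is exactly independent of the working attributes.
\end{enumerate}
\end{lemma}

\noindent\emph{Proof}: Measure losses in units of $2^{-g}$. Every term of Tiers 1 and 2 is at most $2^{-4m_0}$ units, which is negligible against all the differences below. Also, $Z_1$ and $Z_2$ are at most $3\cdot2^{-j}$ units. If $d\ge1$, then $Z_4$ is at least $(1-o(1))m^22^{-j}$ units.

\emph{Part 1.} The total loss is $(1+o(1))2^{-g}F$, where
\[
F=(1+1/m)^w(2^{-j}4^{-j'}-4^{-j}2^{-j'})+\xi2^j+m^{4d-2}2^{-j}.
\]
Here $F\ge\xi2^j$, because the first summand can be negative only if $d\ge1$, and the last summand then outweighs it. As $F$ does not depend on $g$, lowering $g$ nearly doubles the loss.

\emph{Part 2.} Raising $d$ by one raises $h(Z_4)$ by at least $\frac12m^22^{-j}$ units. It leaves $Z_3$ unchanged and changes $h(Z_1)-h(Z_2)$ by $O(2^{-j})$ units. Correcting a pin is the reverse flip.

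\emph{Part 3.} The terms $Z_3,Z_4$ are unchanged, while
\[
h(Z_1)-h(Z_2)=(1+O(\eta))(1+1/m)^w(2^{-j}-4^{-j})
\]
units. This grows by $\Omega(2^{-j}/m)$ when $w$ grows by one.

\emph{Parts 4--6.} If $d\ge1$, lowering $j$ from 2 to 1 raises $h(Z_4)$ by $\Omega(m^2)$ units and changes the rest by $O(1)$. So it is worsening. If $d=0$, the total loss is $\Phi(j,w)+O(2^j/m^2)$ units, where
\[
\Phi(j,w)=(1+1/m)^w(2^{-j}-4^{-j})+\xi2^j.
\]
Direct calculation gives
\begin{align*}
\Phi(1,w)-\Phi(0,w)&\ge\tfrac14,\\
\Phi(2,w)-\Phi(1,w)&=\tfrac1{16}\bigl(1+\tfrac1{2m}-(1+\tfrac1m)^w\bigr),\\
\Phi(j+1,0)-\Phi(j,0)&=\xi2^j-2^{-j-1}+3\cdot4^{-j-1}\ge2^j/100\qquad(j\ge2).
\end{align*}
The middle difference equals $1/(32m)$ for $w=0$ and is at most $-1/(32m)$ for $w\ge1$. Every difference exceeds the error in absolute value, which proves the statements about keys. When $d=j=0$, the terms $Z_1$ and $Z_2$ cancel exactly, and $Z_3,Z_4$ do not depend on the working attributes. $\Box$

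\subsection{Combining the Tiers}

\noindent\emph{Proof of Theorem~\ref{thm:main}}: The construction has $8+8+4=20$ tags and $m^{O(1)}$ products. Call a start \emph{good} if $g\ge10m_0$ and $j\ge2$. There are at least $30m_0$ ballast attributes and there are $k$ keys. So the fraction of starts that are not good is at most $2^{-\Omega(m)}+(k+1)2^{-k}=2^{-\Omega(\sqrt m)}$.

Consider an ascent from a good start to a local optimum. By Part~1 of Lemma~\ref{lem:control}, $g$ never falls, so that lemma applies throughout.

No product with $j\ge2$ is a local optimum: one can correct a pin if $d\ge1$, otherwise clear a working attribute if $w\ge1$, and otherwise clear a key. Hence the ascent reaches $j=1$. By Part~5, it first does so with $d=w=0$. By Parts~2--4, the only non-worsening flip outside the ballast then clears the last key, and this flip is improving. So the ascent reaches $j=d=w=0$, where the working attributes form the initial setting of the run.

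From then on, the keys and pins stay fixed by Parts~2 and~6, and Tier-3 is independent of the working attributes. By Lemma~\ref{lem:run}, every further flip outside the ballast is the next move of the run. The same lemma shows that this move is improving, so no local optimum occurs before the run ends. The ascent therefore has more than $2^k=2^{\Omega(\sqrt m)}$ steps. $\Box$

\section{Related Work}\label{sec:related}

\head{Tag maximization:}
The problem and the algorithms PA and HC are from~\cite{DDH}. The lower bound given there for HC concerns the quality of a local optimum. We know of no earlier superpolynomial lower bound on its running time.

\head{Long ascents:}
The complexity of local search was formalized by Johnson, Papadimitriou and Yannakakis~\cite{JPY}. Starting points from which every ascent is exponentially long are known for Max-Cut~\cite{SY,MS} and for quadratic binary optimization~\cite{Papp}. Recent work simplifies the interaction graph. Steepest ascent can be exponential at bounded treewidth~\cite{CCKW} and even at pathwidth two~\cite{KV}, and all ascents can be exponential at pathwidth three~\cite{KVol}. These objectives are integer polynomials of bounded degree, so their coefficients must be superpolynomially large. They also place no constant bound on the number of linear forms through which the objective depends on the variables.

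In low dimension, exponentially long runs are known for Lloyd's method in the plane~\cite{Vattani}, and for one sequence of Hartigan--Wong moves on the line~\cite{MvR}. Both use coordinates of exponential spread. The bounds of Manthey et al.~\cite{MMRS} for Euclidean clustering cover all pivoting rules but do not fix the dimension. Theorem~\ref{thm:main} combines a constant number of linear forms, input numbers of polynomial magnitude, all pivoting rules and almost all starts. We know of no earlier example with the first two properties together. Parts~2 and~3 of Theorem~\ref{thm:upper} are standard observations, in the spirit of approximate local search~\cite{OPS}.

\head{Techniques:}
Keeping the value in one copy of a device while a second copy is recomputed is an idea from reductions between local search problems~\cite{Krentel,SY}. Encoding much information in products of small primes is familiar from the strong NP-hardness of Product Partition~\cite{NBCK}. The pigeonhole step of Lemma~\ref{lem:scales} iterates the usual argument for number balancing~\cite{HRRY}. Edges that reverse when traversed are the toggles of Demaine et al.~\cite{DGLR}. Inequality~\eqref{eq:acute} gives explicit small coordinates for a fact proved by Pach and Swanepoel~\cite{PS}: strict double-normal graphs in $\mathbb R^3$ can contain arbitrarily large complete bipartite graphs.

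\section{Conclusions}

With exact score comparisons, no pivoting rule gives single-flip hill climbing a polynomial running time for Tag Maximization. This holds with twenty tags, a polynomial-size training set and random restarts. To obtain such a guarantee, one must change the algorithm, for example by rounding the classifiers or refusing small gains.

Three questions remain. The least number of tags that permits superpolynomial ascents on polynomial-size data lies between 2 and 20, and we have not determined it. Our exponent is $\sqrt m$, because each of the $k$ simulated weights occupies $\Theta(k)$ attributes, and we do not know whether $2^{\Omega(m)}$ is possible. Finally, a polynomial time algorithm for the sets in Lemma~\ref{lem:scales} would make the training sets explicit.

\end{document}
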